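\documentclass[preprint,nofootinbib,amsmath,amssymb,aps]{revtex4-1}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\MSE}{\mathrm{MSE}}

\begin{document}

\title{An $\epsilon$-Expansion for the Learning Curves of Neural Network Gaussian Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Theories built on Gaussian features predict kernel learning curves well even when the features are dependent and the ridge is zero. We identify a small parameter that controls such theories: the logarithmic slope $\epsilon$ of the renormalized, input-dependent ridge as a function of dataset size. Consider any bounded Mercer kernel, data measure, square-integrable target and positive ridge, with a Poisson number of samples. If the slope is at most $\epsilon$ uniformly over inputs, and $\epsilon$ is below an absolute constant, we prove that the renormalized theory gives the test error (weighted by the inverse renormalized ridge) with relative error $O(\epsilon^2)$, and the predictive variance with relative error $O(\epsilon^3)$. The constants are absolute, and we compute the leading corrections. For eigenvalues of order $k^{-1-\alpha}$ with small $\alpha$, and features obeying a two-sided bound on their summed squares, $\epsilon=O(\alpha)$ down to zero ridge. Both orders are sharp. For example, Fourier features exceed the Gaussian prediction for learning the top mode by the factor $1+\frac{3\pi^2}{4}\alpha^2+O(\alpha^{5/2})$ at large dataset size.
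\end{abstract}

\maketitle

\section{\label{sec:intro}Introduction}

The test error of large neural networks falls as a power of the dataset size, often with a small exponent \cite{Kaplan,Bahri}. At infinite width, where training reduces to Gaussian Process (GP) regression \cite{Lee,Jacot}, the whole learning curve is predicted well by a formula that uses only the kernel eigenvalues and the target coefficients \cite{Sollich,Canatar}. This spectral bias formula treats the features as independent Gaussians. Actual features are all functions of the same input and can be strongly dependent, so its accuracy calls for an explanation.

In statistical physics one trusts a Gaussian theory when a small parameter suppresses the corrections, as in the expansion of Wilson and Fisher \cite{WF}. Howard, Jefferson, Maiti and Ringel \cite{HJMR} developed a renormalization group (RG) for GP regression. They showed that integrating out unlearnable modes renormalizes the ridge, and that weak non-Gaussianity makes it depend on the input. They asked for higher orders, for fluctuations over datasets, and for a notion of relevance that applies to generic features. They also noted an obstacle. For a power-law spectrum at zero ridge, the flow ends where the loss is as large as the renormalized ridge, so the usual expansion has no small parameter there.

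Several lines of work bear on this. Malzahn and Opper \cite{MO} derived a self-consistent input-dependent ridge from a variational replica calculation. Perturbation theory \cite{Cohen} and an RG with a rescaling step \cite{Coppola} are available at large ridge. Rigorous deterministic equivalents \cite{CM,MS,Cheng26} give exact amplitudes, but assume that quadratic forms of the features concentrate. Results for general dependent features \cite{BS,Cheng24,Long} concern rates of decay and leave the amplitude undetermined. In low dimension the spectral bias prediction can fail \cite{Tomasini}.

Here we show that the scaling exponent itself is the missing small parameter. Let $\epsilon$ bound the logarithmic slope of the renormalized ridge against dataset size. Then an octave of modes carries a fraction of order $\epsilon$ of the ridge, and this forces the interaction between training points to be weak, whatever the joint law of the features. Theorem~\ref{thm:main} expands the mean predictor, the test error and the predictive variance in $\epsilon$. It holds for bounded Mercer kernels and Poisson datasets whenever $\epsilon$ is small uniformly over inputs, and its constants do not depend on the ridge, the dataset size or the dimension.

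In sec.~\ref{sec:scaling} we apply this to eigenvalues of order $k^{-1-\alpha}$, assuming only that the summed squares of the features grow linearly at every input. For small $\alpha$, the renormalized theory then predicts the test error of every target to relative accuracy $O(\alpha^2)$, including at zero ridge (Theorem~\ref{thm:power}). Two kernels with the same spectrum and the same renormalized ridge can differ at order $\alpha^2$, and we compute the difference in an example (Theorem~\ref{thm:sharp}). In this class, amplitudes are therefore universal through first order in $\alpha$ and no further.

The proof rewrites the dataset average as an exact hierarchy (sec.~\ref{sec:exact}), bounds the hierarchy non-perturbatively (sec.~\ref{sec:counting}), and then expands it (sec.~\ref{sec:beyond}). Three ideas come from elsewhere. Representing disorder on an enlarged Hilbert space goes back to \cite{Mookerjee}, and we use the Poisson version of \cite{LP}. Corrections cubic in the propagator are familiar from pair corrections to the coherent potential approximation for alloys \cite{SS}. Proving decay along a graded hierarchy is a technique from interacting particle systems \cite{SVY}. The main new step is to obtain this decay uniformly in the ridge from the slope alone.

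\section{\label{sec:setup}The Running Ridge and Its Slope}

Let $\mu$ be a data measure on a standard Borel space. We consider kernels with a pointwise expansion
\begin{equation}
K(x,z)=\sum_k\lambda_k\phi_k(x)\phi_k(z),\qquad \sup_xK(x,x)<\infty,
\end{equation}
where $\lambda_1\ge\lambda_2\ge\dots>0$ and the features $\phi_k$ are orthonormal in $L^2(\mu)$. The reproducing kernel Hilbert space (RKHS) is $\cH$. As in \cite{MO,HJMR}, the dataset $D$ consists of a Poisson number of independent draws from $\mu$, with mean $\eta$, and $\E$ averages over $D$. For a target $y\in L^2(\mu)$ and a ridge $\sigma^2>0$, the predictor and the predictive variance are
\begin{equation}
\begin{aligned}
f_D(x)&=K(x,D)[K(D,D)+\sigma^2]^{-1}y(D),\\
v_D(x)&=\sigma^2+K(x,x)-K(x,D)[K(D,D)+\sigma^2]^{-1}K(D,x).
\end{aligned}
\end{equation}
The target need not lie in the span of the features. Label noise is covered by treating it as an input coordinate that the kernel ignores; the test error then includes the noise in the test label.

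For a bounded weight $w\ge0$, let $G[w]=(K^{-1}+w)^{-1}$ be the reproducing kernel of the squared norm $\|f\|_\cH^2+\int wf^2\dd\mu$. We define the \emph{running ridge} at dataset size $t$ by the equation of \cite{MO},
\begin{equation}\label{eq:MO}
\gamma_t(x)=\sigma^2+G[t/\gamma_t](x,x).
\end{equation}
It has a unique solution, which is non-increasing in $t$ (appendix~\ref{app:ridge}). It is a smooth-cutoff version of the renormalized ridge of \cite{HJMR}: the bare ridge plus the variance at $x$ that remains unlearned.

Fix $\eta$ and write $\gamma=\gamma_\eta$. We say that the ridge has \emph{slope at most} $\epsilon>0$ if
\begin{equation}\label{eq:slope}
\left|\ln\frac{\gamma_{\tau\eta}(x)}{\gamma_\eta(x)}\right|\le\epsilon\,|\ln\tau|
\qquad\text{for all $x$ and all positive }\tau\notin(\tfrac12,2).
\end{equation}
This condition involves only the deterministic equation \eqref{eq:MO}.

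The renormalized predictor $f_{\rm RG}$ minimizes $\|f\|_\cH^2+\eta\int\gamma^{-1}(f-y)^2\dd\mu$. We measure the true residual, the renormalized residual and the propagator in units of the running ridge:
\begin{equation}
e=\frac{y-f_D}{\sqrt\gamma},\qquad r=\frac{y-f_{\rm RG}}{\sqrt\gamma},\qquad
\kappa(x,z)=\frac{G[\eta/\gamma](x,z)}{\sqrt{\gamma(x)\gamma(z)}}.
\end{equation}
From now on, inner products, the norms $\|\cdot\|_p$ and integral operators refer to the measure $\nu=\eta\mu$, and $\|\cdot\|=\|\cdot\|_2$. We write $\kappa_x=\kappa(x,\cdot)$. The operators with kernels $\kappa(x,z)$, $\kappa(x,z)^2$ and $\kappa(x,z)^3$ are denoted by $\kappa$, $Q_2$ and $Q_3$. The renormalized prediction for $\E\,e(x)^2$ and its first correction are
\begin{equation}\label{eq:pred}
\mathcal L=\sum_{j\ge0}Q_2^{\,j}(r^2),\qquad
\Delta(x)=2r(x)\,(\kappa Q_3r)(x)+3\big\langle\kappa_xr,\,Q_2(\kappa_xr)\big\rangle,
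\end{equation}
where $\kappa_xr$ is a pointwise product. The function $\mathcal L$ is the input-dependent form of the spectral bias formula; see \eqref{eq:canatar}.

\begin{theorem}\label{thm:main}
There are absolute constants $\epsilon_0,C>0$ with the following property. Let $\mu,K,y,\sigma^2,\eta$ be as above, and suppose that \eqref{eq:slope} holds with $\epsilon\le\epsilon_0$. Then:

(a) The mean residual satisfies
\[
\|\E\,e-r-\kappa Q_3r\|\le C\epsilon^{5/2}\|r\|,\qquad 0\preceq Q_3\preceq C\epsilon^2 .
\]

(b) The mean squared residual satisfies
\[
\|\E\,e^2-\mathcal L-\Delta\|_1\le C\epsilon^{5/2}\|r\|^2,\qquad\|\Delta\|_1\le C\epsilon^2\|r\|^2 .
\]

(c) At every input $x$, the predictive variance satisfies
\[
\left|\frac{\E\,v_D(x)}{\gamma(x)}-1-\langle\kappa_x,Q_3\kappa_x\rangle\right|\le C\epsilon^{7/2},\qquad
0\le\langle\kappa_x,Q_3\kappa_x\rangle\le C\epsilon^3 .
\]
\end{theorem}

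Since $\mathcal L\ge r^2$, part (b) bounds the relative error in the weighted test error $\E\int\gamma^{-1}(y-f_D)^2\dd\mu$. The next three sections prove the theorem. We assume $\epsilon\le1/12$ throughout, and $C$ denotes absolute constants.

\section{\label{sec:exact}Renormalizing the Dataset Average}

Until the end of sec.~\ref{sec:beyond} we divide all functions by $\sqrt\gamma$ and all kernels by $\sqrt{\gamma(x)\gamma(z)}$, keeping the names $K,y,\cH$. The bare ridge becomes $s(x)=\sigma^2/\gamma(x)$, which is at most $1$ and is bounded away from zero. Put $g_\tau=\gamma_{\tau\eta}/\gamma$, and let $G_\tau$ be the reproducing kernel of $\|f\|_\cH^2+\int(\tau/g_\tau)f^2\dd\nu$. Then
\begin{equation}\label{eq:basic}
s(x)+G_\tau(x,x)=g_\tau(x),\qquad G_1=\kappa=K(1+K)^{-1},\qquad r=(1+K)^{-1}y=(1-\kappa)y .
\end{equation}
The kernels $G_\tau$ decrease with $\tau$ in the positive semidefinite order. Condition \eqref{eq:slope} says that $\tau^{-\epsilon}\le g_\tau\le1$ for $\tau\ge2$, and that $1\le g_\tau\le\tau^{-\epsilon}$ for $\tau\le\frac12$. For $\tau\ge1$ the operator $G_\tau$ has norm at most $1/\tau$. We write
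\[
\|f\|_\star^2=\|f\|_\cH^2+\|f\|^2
\]
for the squared norm in the RKHS of $\kappa$. Since $\kappa(x,x)\le1$, we have $|f(x)|\le\|f\|_\star$.

\subsection{An exact hierarchy}

Let $u(x;D)$ depend on a test point and on the dataset. For a list $S$ of $n$ extra points, define its \emph{level-$n$ component}
\begin{equation}
u_n(x;S)=\sum_{S'\subseteq S}(-1)^{n-|S'|}\,\E\,u(x;D+S').
\end{equation}
Write $\int_S=\frac1{n!}\int\dd\nu^{\otimes n}$. We use two standard facts about Poisson processes \cite{LP}, Mecke's formula and the Fock space isometry:
\begin{equation}\label{eq:poisson}
\E\sum_{z\in D}u(z;D-z)=\int\E\,u(z;D)\,\dd\nu(z),\qquad
\E\,u(x;D)^2=\sum_{n\ge0}\int_Su_n(x;S)^2 .
\end{equation}
They hold for integrable and square-integrable $u$, respectively.

Let $\cF_n$ be the space of functions $u(x;S)$ that are symmetric in the $n$ points of $S$, with $\|u\|^2=\int_S\|u(\cdot;S)\|^2$. The norms $\|u\|_\cH$ and $\|u\|_\star$ are defined in the same way, and integral operators act on $x$.

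There is a second description of $\cF_n$. For a list $T=(x_0,\dots,x_n)$, let $\mathbf u(T)\in\mathbb R^{n+1}$ have entries $u(x_i;T-x_i)$. Then $\|u\|^2=\int_T|\mathbf u(T)|^2$, so Gram matrices on $T$ act as operators on $\cF_n$. For a kernel $A$, define a raising and a lowering operator by
\begin{equation}
(U_Au)(\cdot\,;T)=\sum_iA(\cdot,x_i)\,\mathbf u_i(T),\qquad (Lu)(x;S)=u(x;S+x).
\end{equation}
We apply $L$ only to $\cH$-valued functions. By construction $U_A^*=LA$, and $LU_A$ is the Gram matrix $A(T,T)$.

Let $a(x;D)=e(x;D+x)/s(x)$. This is the coefficient that $x$ would receive if it joined the dataset, so
\[
f_D=\sum_{z\in D}K(\cdot,z)\,a(z;D-z).
\]
Both $e$ and $a$ have finite mean squared norm, because $s$ is bounded below and $K$ is bounded. Now replace $D$ by $D+S'$ in these two relations, average with Mecke's formula, and take the alternating sum over $S'$. This gives
\begin{align}
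e_n&=y\,1_{n=0}-Ka_n-U_Ka_{n-1},\label{eq:H1}\\
sa_n&=e_n+Le_{n+1}.\label{eq:H2}
\end{align}
Components of negative level are zero. For $n\ge1$, $e_n$ is $\cH$-valued.

\subsection{Absorbing the running ridge}

Let $V_\tau=s+LU_{G_\tau}$, the Gram matrix of $G_\tau$ with the bare ridge added. By \eqref{eq:basic} its diagonal is $g_\tau$. Set
\begin{equation}
U=U_\kappa,\qquad V=V_1=1+X,\qquad b_n=a_n-e_n .
\end{equation}
The matrix $X$ has zero diagonal and off-diagonal entries $\kappa(x_i,x_j)$. It exchanges the test point with a training point, and it vanishes on level $0$.

Substitute $a_n=e_n+b_n$ in \eqref{eq:H1} and apply $(1+K)^{-1}$. Then insert the result in \eqref{eq:H2}. We obtain
\begin{align}
e_n&=r\,1_{n=0}-\kappa b_n-Ua_{n-1},\label{eq:D1}\\
Vb_n&=-Xe_n-U^*b_{n+1}.\label{eq:D2}
\end{align}
These equations are exact, and they no longer contain the bare kernel or the bare ridge. If $X$ were zero, they would be solved by $b=0$ and $e_n=(-U)^nr$. We must show that $X$ is effectively small, although $V$ can be nearly singular.

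\section{\label{sec:counting}Power Counting from the Slope}

\subsection{Momentum shells}

\begin{lemma}\label{lem:shell}
For $2\le p\le8$, every $f\in\cH$ and every $z$,
\[
\|f\|_p\le C\epsilon^{1/2-1/p}\|f\|_\star,\qquad\|\kappa_z\|_p\le C\epsilon^{1-1/p}.
\]
\end{lemma}

\begin{proof}
For $j\ge0$, the shell $\Gamma_j=G_{2^j}-G_{2^{j+1}}$ is a positive semidefinite kernel with operator norm at most $2^{-j}$. Its diagonal is at most $1-g_{2^{j+1}}\le(j+1)\epsilon$.

By density it suffices to treat finite sums $f=\sum_ic_i\kappa_{z_i}$. Put $f_j=\sum_ic_i\Gamma_j(\cdot,z_i)$ and $t_j=\sum_{i,l}c_ic_l\Gamma_j(z_i,z_l)\le\|f\|_\star^2$. Then $f=\sum_jf_j$ in $L^2$, and
\[
|f_j(x)|^2\le(j+1)\epsilon\,t_j,\qquad\|f_j\|^2\le2^{-j}t_j .
\]
Hence $\|f_j\|_p\le((j+1)\epsilon)^{1/2-1/p}\,2^{-j/p}\,t_j^{1/2}$. Summing over $j$ gives the first bound. For $f=\kappa_z$ we also have $t_j\le(j+1)\epsilon$, which gives the second.
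\end{proof}

\subsection{Nearly coincident points}

Put $\delta=\sqrt\epsilon$ and $\|u\|_\pm^2=\langle u,V^{\pm1}u\rangle$. These two norms are dual to each other. On level $n$, the symbol $\lesssim$ hides a factor $C(n+1)^C$.

\begin{lemma}\label{lem:ops}
Let $u\in\cF_n$.

(i) For $\tau\ge2$, we have $\langle u,V_\tau^{-1}u\rangle\le2\tau^\epsilon\|u\|^2+C(n+1)^2\tau^{-1/2}\|u\|_\star^2$.

(ii) We have $\|Xu\|_-\lesssim\delta\|u\|_\star$ and $\|XUu\|_-\lesssim\delta^2\|u\|$. Each bound gains a further factor $\delta$ when $X$ acts on level $1$.

(iii) We have $\|u\|_+\lesssim\|u\|\lesssim\|u\|_-\lesssim\|u\|_\star$, and
\[
\|Uu\|_-\lesssim\delta\|u\|,\qquad\|Uu\|_\star\le\|u\|_+,\qquad\|\kappa u\|_\star\lesssim\|u\|_+ .
\]
\end{lemma}

\begin{proof}
Fix any list $S$ of $n$ points, and let $\tau=1$ or $\tau\ge2$. The Schur complement of $S$ in $V_\tau(S+x)$ is
\[
v_\tau(x)=g_\tau(x)-G_\tau(x,S)V_\tau(S)^{-1}G_\tau(S,x)\in(0,1].
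\]
It decreases with $\tau$. Moreover $g_\tau-v_\tau=\sum_{i=1}^nf_i^2$, where the $f_i$ are the entries of $G_\tau(\cdot,S)V_\tau(S)^{-1/2}$. Each $f_i$ has norm at most $1$ in the RKHS of $G_\tau$, so
\begin{equation}\label{eq:rank}
\int(g_\tau-v_\tau)\,\dd\nu\le n/\tau .
\end{equation}
Apply this at $\tau'=2^j\tau$. Markov's inequality gives $\nu\{v_\tau\le\frac12\tau'^{-\epsilon}\}\le2n\tau'^{\epsilon-1}$. Let $Z=\{v_\tau\le\frac12\tau^{-\epsilon}\}$. Summing over $j\ge0$ yields
\begin{equation}\label{eq:bad}
\int_Zv_\tau^{-4}\,\dd\nu\le Cn\,\tau^{5\epsilon-1}.
\end{equation}
Put $\omega_\tau=(g_\tau-v_\tau)/v_\tau$. Using \eqref{eq:rank} off $Z$ and \eqref{eq:bad} on $Z$, we find $\tau^\epsilon\|\omega_\tau\|_1\le Cn\tau^{-1/2}$.

For $\tau=1$, H\"older's inequality and \eqref{eq:bad} give
\[
\|\omega_1\|_2\le2\|1-v_1\|_2+Cn^{1/4}\|1-v_1\|_4 .
\]
Lemma~\ref{lem:shell}, applied to the $f_i$, shows that $\|\omega_1\|_2\lesssim\epsilon^{1/2}$. If $S$ is a single point $z$, then $1-v_1=\kappa_z^2$, and the bound improves to $C\epsilon^{3/2}$.

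Now let $\widetilde V=g_\tau^{-1/2}V_\tau g_\tau^{-1/2}$, which has unit diagonal. The matrix $M=\widetilde V+\widetilde V^{-1}-2$ is positive semidefinite, and its diagonal entries are the values of $\omega_\tau$. Therefore
\begin{equation}\label{eq:M}
M\preceq(n+1)\operatorname{diag}(\omega_\tau),\qquad\widetilde V^{-1}\preceq2+2M,
\end{equation}
where the second bound is the scalar inequality $2t+1/t\ge2$. Together with $|u(x;S)|\le\|u(\cdot;S)\|_\star$ and the bound on $\|\omega_\tau\|_1$, this proves (i).

At $\tau=1$ we have $M=XV^{-1}X$, so
\[
\|Xu\|_-^2\le(n+1)\int_S\|u(\cdot;S)\|_4^2\,\|\omega_1\|_2 .
\]
Lemma~\ref{lem:shell} gives $\|u(\cdot;S)\|_4\le C\epsilon^{1/4}\|u(\cdot;S)\|_\star$ and $\|Uu(\cdot;T)\|_p\lesssim\epsilon^{1-1/p}|\mathbf u(T)|$. Taking $p=4$ proves (ii), and taking $p=2$ gives $\|Uu\|\lesssim\delta\|u\|$.

For (iii), note that $V\preceq n+1$, and that $\|u\|_-^2\le2\|u\|^2+2\|Xu\|_-^2$ by \eqref{eq:M}. With (ii), this gives the chain of norms and the bound on $\|Uu\|_-$. Next, $\|Uu\|_\star^2=\langle u,LUu\rangle\le\|u\|_+^2$. Finally, $\|\kappa u\|_\star^2=\langle\kappa u,u\rangle\le\|\kappa u\|_-\|u\|_+\lesssim\|\kappa u\|_\star\|u\|_+$.
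\end{proof}

\subsection{Non-perturbative control of the high levels}

The bounds above worsen with $n$, so they do not give a convergent series. High levels describe rare events, such as large gaps in the data. We control them with a conservation law.

\begin{lemma}\label{lem:decay}
If $\epsilon_0$ is a sufficiently small absolute constant, then for every $p$ there is a constant $C_p$, depending only on $p$, such that
\[
\|e_n\|+\|b_n\|_+\le C_p(n+1)^{-p}\|r\|\qquad\text{for all }n\ge0 .
\]
\end{lemma}

\begin{proof}
\emph{Flux.} For any $\cH$-valued $u\in\cF_{n+1}$, \eqref{eq:H1} and the reproducing property give
\begin{equation}\label{eq:pair}
\langle u,e_{n+1}\rangle_\cH=-\langle u,a_{n+1}\rangle-\langle Lu,a_n\rangle .
\end{equation}
Define the flux $J_n=\langle e_n,a_n\rangle$ and the energy $\cE_{n+1}=\|e_{n+1}\|_\cH^2+\langle a_n,sa_n\rangle$. Taking $u=e_{n+1}$ in \eqref{eq:pair} and using \eqref{eq:H2} gives $\cE_{n+1}=J_n-J_{n+1}$. By \eqref{eq:poisson}, $\|e_n\|$ and $\|a_n\|$ tend to zero. Hence
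\begin{equation}
J_n=\sum_{m>n}\cE_m ,
\end{equation}
so $J_n$ is non-negative and non-increasing. For $n\ge1$ put $W_n=\sum_{j\ge0}2^{-j}\cE_{n+j}^{1/2}$. Then $W_{n+1}\le2W_n$, and Young's inequality gives
\begin{equation}\label{eq:young}
\sum_{n\ge m}W_n^2\le4J_{m-1}.
\end{equation}

\emph{The residual, from smaller datasets.} For $\tau\le\frac12$, the reproducing property of $G_\tau$ gives $f(x)^2\le\tau^{-\epsilon}(\|f\|_\cH^2+\tau\|f\|^2)$. Consequently
\[
\|Le_{n+1}\|^2\le(n+1)\tau^{-\epsilon}\big(\|e_{n+1}\|_\cH^2+\tau\|e_{n+1}\|^2\big).
\]
Choose $\tau=(16(n+1))^{-2}$. Then \eqref{eq:H2} and $s\le1$ give
\[
\|e_n\|\le C(n+1)^{1/2+\epsilon}\cE_{n+1}^{1/2}+\tfrac14\|e_{n+1}\| .
\]
Iterating,
\begin{equation}\label{eq:IR}
\|e_n\|\le C(n+1)^{1/2+\epsilon}\,W_{n+1}.
\end{equation}

\emph{The coefficients, from larger datasets.} For $\tau\ge1$, write $[u]_\tau^2=\langle u,V_\tau u\rangle$ and set $\xi=U_{G_\tau}a_n$. The quantity $\langle L\xi,a_n\rangle$ is the squared norm of $\xi$ in the RKHS of $G_\tau$. Thus
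\[
[a_n]_\tau^2=\langle a_n,sa_n\rangle+\langle L\xi,a_n\rangle\ge\langle a_n,sa_n\rangle+\|\xi\|_\cH^2+\tau\|\xi\|^2 .
\]
Taking $u=\xi$ in \eqref{eq:pair} and applying the Cauchy--Schwarz inequality gives
\[
[a_n]_\tau^2\le[a_n]_\tau\,\cE_{n+1}^{1/2}+|\langle\xi,a_{n+1}\rangle| .
\]
Let $\tau_n=\tau_0(n+1)^4$ with $\tau_0\ge2$. We bound the last term by duality, using Lemma~\ref{lem:ops}(i) at $\tau_{n+1}$:
\begin{equation}\label{eq:UV}
[a_n]_\tau\le\cE_{n+1}^{1/2}+\Big(2\tau_{n+1}^\epsilon/\tau+C\tau_0^{-1/2}\Big)^{1/2}[a_{n+1}]_{\tau_{n+1}} .
\end{equation}
Fix an absolute $\tau_0$ so large that the coefficient is at most $\frac14$ when $\tau=\tau_n$. Since $[a_n]_\tau\le\sqrt{n+1}\,\|a_n\|$, we may iterate, and we find $[a_n]_{\tau_n}\le W_{n+1}$. Using \eqref{eq:UV} again with $\tau=1$ gives
\begin{equation}\label{eq:aplus}
\|a_n\|_+\le C(n+1)W_{n+1}.
\end{equation}

\emph{Decay.} For $n\ge1$, duality, Lemma~\ref{lem:ops}(i) and \eqref{eq:IR} give
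\[
J_n\le[a_n]_{\tau_n}\langle e_n,V_{\tau_n}^{-1}e_n\rangle^{1/2}\le C(n+1)^{1/2+3\epsilon}W_n^2\le C(n+1)^{3/4}W_n^2 .
\]
Summing over $m\le n\le2m$ and using \eqref{eq:young}, we obtain
\[
J_{2m}\le Cm^{-1/4}J_{m-1}.
\]
The prefactor tends to zero, so iteration gives $J_n\le C_p(n+1)^{-p}J_0$ for every $p$. Since $W_{n+1}^2\le4J_n$, \eqref{eq:IR} and \eqref{eq:aplus} prove the lemma with $J_0^{1/2}$ in place of $\|r\|$.

\emph{Normalization.} On level $0$, \eqref{eq:D1} and \eqref{eq:D2} read
\begin{equation}\label{eq:zero}
e_0=r-\kappa b_0,\qquad a_0=r+(1-\kappa)b_0,\qquad b_0=-U^*b_1 .
\end{equation}
Lemma~\ref{lem:ops}(iii) gives $\|b_0\|\le C\delta\|b_1\|_+\le C\delta J_0^{1/2}$. Hence $J_0^{1/2}\le\|r\|+C\delta J_0^{1/2}$, and $J_0^{1/2}\le2\|r\|$ for small $\epsilon_0$.
\end{proof}

\section{\label{sec:beyond}The Expansion beyond the Gaussian}

We say that a quantity on level $n$ is $O(\delta^j)$ if it is at most $C_{j,p}\,\delta^j(n+1)^{-p}\|r\|$ for every $p$. Remainders in identities between functions are measured in $\|\cdot\|$. This notation absorbs the polynomial factors in Lemma~\ref{lem:ops}.

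The next lemma ranks the levels by relevance, to all orders. The part of the residual that depends jointly on $j$ or more training points has relative mean square $O(\epsilon^j)$.

\begin{lemma}\label{lem:count}
For every $j\ge0$ and all $n\ge j$, we have $\|e_n\|=O(\delta^j)$ and $\|b_n\|_+=O(\delta^{j+1})$.
\end{lemma}

\begin{proof}
For $n\ge1$, \eqref{eq:D1} reads
\begin{equation}\label{eq:w}
e_n=-Ue_{n-1}-\chi_n,\qquad\chi_n=\kappa b_n+Ub_{n-1},\qquad\|\chi_n\|_\star\lesssim\|b_n\|_++\|b_{n-1}\|_+ .
\end{equation}
Put $R_n=\delta\|e_{n-1}\|+\|b_{n-1}\|_++\|b_n\|_+$. Lemma~\ref{lem:ops} gives
\begin{equation}\label{eq:R1}
\|e_n\|\lesssim R_n,\qquad\|Xe_n\|_-\lesssim\delta R_n,\qquad\|Xe_1\|_-\lesssim\delta^2R_1 .
\end{equation}
From \eqref{eq:D2} and $\|Uu\|_\star\le\|u\|_+$, we have for all $n\ge0$
\begin{equation}\label{eq:R2}
\|b_n\|_+=\|Vb_n\|_-\le\|Xe_n\|_-+\sup_{\|u\|_\star\le1}\langle u,b_{n+1}\rangle .
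\end{equation}
Writing $V=1+X$ in \eqref{eq:D2} gives, for any $u\in\cF_m$,
\begin{equation}\label{eq:test}
\langle u,b_m\rangle=-\langle u,Xe_m\rangle-\langle Xu,b_m\rangle-\langle Uu,b_{m+1}\rangle .
\end{equation}
Insert this in \eqref{eq:R2} with $m=n+1$. By Lemma~\ref{lem:ops} and \eqref{eq:R1},
\begin{equation}\label{eq:R3}
\|b_n\|_+\lesssim\delta^2\big(\|e_{n-1}\|+\|e_n\|\big)+\delta\sum_{m=n-1}^{n+2}\|b_m\|_+ .
\end{equation}
Lemma~\ref{lem:decay} and \eqref{eq:R3} give the case $j=0$. If the claim holds for $j-1$, then \eqref{eq:R1} and \eqref{eq:R3} give it for $j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first sharpen the two lowest levels. By Lemma~\ref{lem:count} and the last bound in \eqref{eq:R1}, both $\|Xe_1\|_-$ and $\|b_2\|_+$ are $O(\delta^3)$. Then \eqref{eq:R2}, the bound $\|u\|_-\lesssim\|u\|_\star$ and \eqref{eq:zero} give
\[
\|b_1\|_+=O(\delta^3),\qquad\|b_0\|=O(\delta^4).
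\]
So $e_0$ and $a_0$ both equal $r+O(\delta^4)$, and $\|\chi_1\|_\star$ and $\|\chi_2\|_\star$ are $O(\delta^3)$. By \eqref{eq:w} and Lemma~\ref{lem:ops}(ii), $\|Xe_1+XUr\|_-=O(\delta^5)$. Equation \eqref{eq:test} with $m=1$ now yields
\begin{equation}
|\langle u,b_1-XUr\rangle|\le C\big(\delta^4\|u\|+\delta^3\|Xu\|_-\big)\|r\| .
\end{equation}
Taking $u=Uh$ with $h\in\cF_0$, and then $u=\kappa h$ with $h\in\cF_1$, gives
\begin{equation}\label{eq:b0}
b_0=-U^*XUr+O(\delta^5),\qquad\kappa b_1=\kappa XUr+O(\delta^4).
\end{equation}
The explicit terms are
\begin{equation}
\begin{gathered}
(Ur)(x;z)=\kappa(x,z)r(z),\qquad(XUr)(x;z)=\kappa(x,z)^2r(x),\qquad U^*XUr=Q_3r,\\
(U^2r)(x;z,z')=\kappa(z,z')\big[\kappa(x,z)r(z')+\kappa(x,z')r(z)\big].
\end{gathered}
\end{equation}
Their norms are $O(\delta)$, $O(\delta^3)$, $O(\delta^4)$ and $O(\delta^2)$, respectively. Substituting in \eqref{eq:D1} and \eqref{eq:w},
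\begin{equation}\label{eq:levels}
\begin{aligned}
e_0&=r+\kappa Q_3r+O(\delta^5),&\qquad e_1&=-Ur-\kappa XUr+O(\delta^4),\\
e_2&=U^2r+O(\delta^3),&e_n&=O(\delta^3)\quad(n\ge3).
\end{aligned}
\end{equation}

Since $e_0=\E\,e$, the first relation is the expansion in (a). The Schur product theorem gives $Q_3\succeq0$. The Schur test and Lemma~\ref{lem:shell} give $\|Q_3\|\le\sup_z\|\kappa_z\|_3^3\le C\epsilon^2$.

For (b), insert \eqref{eq:levels} in the isometry \eqref{eq:poisson}, and write $P(x)=\langle\kappa_xr,Q_2(\kappa_xr)\rangle$. Up to errors of $L^1$ norm at most $C\delta^5\|r\|^2$, the levels $0$, $1$ and $2$ contribute
\[
r^2+2r\,\kappa Q_3r,\qquad Q_2(r^2)+2P,\qquad Q_2^2(r^2)+P .
\]
The remaining levels contribute at most $C\delta^6\|r\|^2$. The operator $Q_2$ has norm at most $\sup_z\|\kappa_z\|^2\le C\epsilon$ on $L^1$, so the terms $j\ge3$ of $\mathcal L$ are equally small. Also $\|P\|_1\le\|Ur\|\,\|\kappa XUr\|\le C\epsilon^2\|r\|^2$. This proves (b).

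For (c), take the target $y=K(x,\cdot)$. Then $r=\kappa_x$, so $\|r\|^2\le C\epsilon$. Also $\E f_D(x)=\langle y,a_0\rangle=\langle y,r\rangle+\langle r,b_0\rangle$, by \eqref{eq:zero} and \eqref{eq:basic}. Since $K(x,x)-\langle y,r\rangle=\kappa(x,x)=1-s(x)$,
\[
\E\,v_D(x)/\gamma(x)=s(x)+K(x,x)-\E f_D(x)=1-\langle r,b_0\rangle .
\]
Now \eqref{eq:b0} and the bounds on $Q_3$ prove (c).
\end{proof}

\paragraph*{Zero ridge.} Suppose that \eqref{eq:slope} holds with one $\epsilon\le\epsilon_0$ for all $\sigma>0$, and that $\inf_{x,\sigma}\gamma(x)>0$. As $\sigma\downarrow0$, the functions $\gamma$ and $\kappa$ converge pointwise and boundedly, and $r$ converges in $L^2$. So the explicit terms in \eqref{eq:levels} converge in norm.

The residual $e$ converges pointwise to that of the minimum-norm least-squares fit, and it is bounded in mean square. It therefore converges weakly, as does each of its levels. The bounds \eqref{eq:levels} survive weak limits, and $v_D$ converges monotonically. Thus Theorem~\ref{thm:main} also holds at $\sigma=0$, with the limiting $\gamma$.

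\section{\label{sec:scaling}Neural Scaling Laws}

We return to the original units. Suppose that for some $B\ge1$, all $k,m\ge1$ and all $x$,
\begin{equation}\label{eq:power}
B^{-1}\le k^{1+\alpha}\lambda_k\le B,\qquad B^{-1}\le\frac1m\sum_{k\le m}\phi_k(x)^2\le B .
\end{equation}
The second condition is of the kind used in \cite{BS,Cheng24}. It constrains the size of the features and permits arbitrary dependence between them. For instance, it holds for every orthonormal family with values $\pm1$. Define
\[
\MSE=\E\int(y-f_D)^2\dd\mu,\qquad\MSE_{\rm RG}=\int\gamma\,\mathcal L\,\dd\mu .
\]

\begin{theorem}\label{thm:power}
There are $\alpha_B,C_B>0$, depending only on $B$, such that the following holds under \eqref{eq:power} with $0<\alpha\le\alpha_B$. For every $\eta>0$, every $\sigma\ge0$ and every nonzero $y\in L^2(\mu)$, the conclusions of Theorem~\ref{thm:main} hold with $\epsilon\le C_B\alpha$, and
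\[
\left|\frac{\MSE}{\MSE_{\rm RG}}-1\right|\le C_B\alpha^2,\qquad
\sup_x\left|\frac{\E\,v_D(x)}{\gamma(x)}-1\right|\le C_B\alpha^3 .
\]
\end{theorem}

\begin{proof}
Appendix~\ref{app:ridge} shows that the slope is at most $C_B\alpha$, that $\sup\gamma\le B^4\inf\gamma$, and that $\gamma$ stays bounded below as $\sigma\downarrow0$. Apply Theorem~\ref{thm:main} and its zero-ridge extension. The second fact lets us remove the weight $1/\gamma$ from part (b).
\end{proof}

Suppose in addition that $G[w](x,x)$ is independent of $x$ for constant $w$. This holds when $\phi_k^2\equiv1$, and for translation-invariant kernels with uniform inputs on a torus. Then $\gamma$ is constant. Differentiating in $w$ shows that $\|\kappa_x\|^2$ is constant too. With $w=\eta/\gamma$ and $\ell_k=w\lambda_k/(1+w\lambda_k)$, equations \eqref{eq:MO} and \eqref{eq:pred} become
\begin{equation}\label{eq:canatar}
\eta=\sigma^2w+\sum_k\ell_k,\qquad
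\MSE_{\rm RG}=\frac{\sum_k(1-\ell_k)^2y_k^2}{1-\eta^{-1}\sum_k\ell_k^2}.
\end{equation}
Here $y_k=\int y\phi_k\dd\mu$, and any part of $y$ outside the span of the features counts as a mode with $\ell_k=0$. This is the spectral bias formula of \cite{Canatar}. For these kernels, Theorem~\ref{thm:power} proves it to relative accuracy $O(\alpha^2)$ without any independence between features.

\subsection{A solvable example: where universality ends}

Take $\lambda_k=(1+|k|)^{-1-\alpha}$ for $k\in\mathbb Z$, zero ridge, and the target $y=\phi_0$. We compare two choices of features:
\begin{itemize}
\item independent signs, $\phi_k(x)=x_k$, with $x$ uniform on $\{\pm1\}^{\mathbb Z}$;
\item Fourier modes, $K(x,z)=\sum_k\lambda_ke^{ik(x-z)}$, with $x$ uniform on the circle.
\end{itemize}
After reordering, and using the real Fourier basis, both satisfy \eqref{eq:power} with $B=4$ for $\alpha\le1$. They have the same constant $\gamma$ and the same prediction \eqref{eq:canatar}. Let $\bar v=\E\int v_D\dd\mu$, which is the test error for targets drawn from the prior.

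\begin{theorem}\label{thm:sharp}
Fix a sufficiently small $\alpha>0$ and let $\eta\to\infty$. For Fourier modes, all limit points of the following ratios satisfy
\[
\frac{\MSE}{\MSE_{\rm RG}}=1+\frac{3\pi^2}{4}\,\alpha^2+O(\alpha^{5/2}),\qquad
\frac{\bar v}{\gamma}=1+\frac{\pi^2+7\zeta(3)}{8}\,\alpha^3+O(\alpha^{7/2}).
\]
For independent signs, they are $1+O(\alpha^{5/2})$ and $1+O(\alpha^{7/2})$. The implied constants are absolute.
\end{theorem}

The orders in Theorem~\ref{thm:power} are therefore optimal. No formula built from the eigenvalues, the target coefficients and the running ridge can improve on them.

\begin{proof}
In both models $\kappa(x,z)=\eta^{-1}\sum_k\ell_k\phi_k(x)\phi_k(z)$ and $\eta=\sum_k\ell_k$. Let $\Phi_{ijkl}=\int\phi_i\phi_j\phi_k\phi_l\,\dd\mu$ be the four-point function. Since $r$ is proportional to $\phi_0$, the corrections in Theorem~\ref{thm:main} are
\begin{equation}\label{eq:four}
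\begin{aligned}
\Theta_2&=\frac{\int\Delta\,\dd\nu}{\|r\|^2}=\frac1{\eta^2}\sum_{j,k,l}(2\ell_0+3\ell_j)\,\ell_j\ell_k\ell_l\,\Phi_{0jkl}^2,\\
\Theta_3&=\int\langle\kappa_x,Q_3\kappa_x\rangle\,\dd\mu(x)=\frac1{\eta^3}\sum_{i,j,k,l}\ell_i^2\ell_j\ell_k\ell_l\,\Phi_{ijkl}^2 .
\end{aligned}
\end{equation}
Also $\|\mathcal L\|_1=(1+O(\alpha))\|r\|^2$. So the two ratios equal $1+\Theta_2+O(\alpha^{5/2})$ and $1+\Theta_3+O(\alpha^{7/2})$.

For independent signs, $\Phi$ is $1$ when its indices pair up and $0$ otherwise. Hence $\Theta_2\le15/\eta$ and $\Theta_3\le3/\eta$, and both tend to zero.

On the circle, expanding $\kappa$ in exponentials replaces $\Phi^2$ by the indicator that the indices sum to zero. Put $m=w^{1/(1+\alpha)}$ and $h(u)=(1+|u|^{1+\alpha})^{-1}$. Then $\ell_k=h((1+|k|)/m)$, and as $\eta\to\infty$,
\[
\eta/m\to I=\int_{\mathbb R}h=2/\alpha+O(1).
\]
The sums in \eqref{eq:four} are Riemann sums. By dominated convergence,
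\begin{equation}
\Theta_2\to I^{-2}\big[2\,h*h*h+3\,h^2*h*h\big](0),\qquad
\Theta_3\to I^{-3}\,[h^2*h*h*h](0).
\end{equation}
Appendix~\ref{app:integrals} shows that the brackets are $3\pi^2+O(\alpha)$ and $\pi^2+7\zeta(3)+O(\alpha)$. This proves the theorem.
\end{proof}

\section{\label{sec:discussion}Discussion}

When the running ridge has small slope, the effects of non-Gaussian features come in a definite order. Variations in the local variance of the features enter at order one, and the input-dependent ridge absorbs them. Fluctuations over datasets enter the test error at order $\epsilon$, and the geometric series $\mathcal L$ captures them. The first effect beyond these has order $\epsilon^2$ and is quadratic in the four-point function, as \eqref{eq:four} shows. In the Fourier example it persists at infinite dataset size, so it behaves as a weak marginal coupling. The leading correction to the predictive variance is non-negative. This agrees with the simulations of \cite{Sollich}, in which the self-consistent curve lies below the true one.

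The results have three limitations. We have not computed $\epsilon_0$ or $C$, so the theorems give no numerical error bar for a particular dataset. Condition \eqref{eq:slope} is uniform in the input, which excludes rare inputs that are learned abruptly. Finally, the kernel is fixed. It would be interesting to know whether the same slope controls finite-width corrections, and whether the expansion can be resummed at exponents of order one.

\appendix

\section{\label{app:ridge}Properties of the running ridge}

\paragraph*{Existence and uniqueness.} The right side of \eqref{eq:MO} is non-decreasing in $\gamma_t$ and $\sigma$, and non-increasing in $t$. It lies between $\sigma^2$ and $\sigma^2+K(x,x)$, and it is continuous under pointwise limits in this range. Iteration from $\sigma^2$ therefore increases to a solution, which is non-decreasing in $\sigma$ and non-increasing in $t$.

Suppose that $\gamma$ and $\gamma'$ are solutions with $\rho=\sup\gamma/\gamma'>1$. Since $G[w/\rho]\preceq\rho\,G[w]$, we get $\gamma\le\rho\gamma'-(\rho-1)\sigma^2$. This contradicts the definition of $\rho$, because $\gamma'$ is bounded.

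\paragraph*{The slope under \eqref{eq:power}.} Let $\alpha\le1$, let $w$ be constant, and put $\ell_k=w\lambda_k/(1+w\lambda_k)$. First take $\lambda_k=k^{-1-\alpha}$. For $w\ge1$ and $m=w^{1/(1+\alpha)}$, comparison with integrals gives $\sum\ell_k^2\le2m$ and $\sum\ell_k\ge m/(2\alpha)$. For $w<1$ the same bounds hold with $w$ in place of $m$. Changing $\lambda_k$ by a factor $B$ changes $\ell_k$ by at most that factor. So in general
\[
\sum_k\ell_k^2\le4B^3\alpha\sum_k\ell_k .
\]

By summation by parts, inserting $\phi_k(x)^2$ in a sum of non-increasing positive terms changes it by at most a factor $B$. Hence the function $c_w(x)=\sigma^2+G[w](x,x)=\sigma^2+w^{-1}\sum_k\ell_k\phi_k(x)^2$ satisfies
\[
c_w(x)\le B^2c_w(z),\qquad
0\le-\frac{\partial\ln c_w(x)}{\partial\ln w}\le\frac{\sum_k\ell_k^2\phi_k(x)^2}{\sum_k\ell_k\phi_k(x)^2}\le\theta:=4B^5\alpha .
\]
Assume $\theta\le\frac12$. Let $w_+(t)$ and $w_-(t)$ be the supremum and infimum of $t/\gamma_t$. By \eqref{eq:MO}, $c_{w_+}\le\gamma_t\le c_{w_-}$. Therefore $w_+/w_-\le B^2(w_+/w_-)^\theta$, which gives
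\[
\sup\gamma_t/\inf\gamma_t=w_+/w_-\le B^4 .
\]
For $t\ge2t'$, let $\rho=\sup_x\gamma_{t'}/\gamma_t$. Then
\[
\rho\le\big(w_+(t)/w_-(t')\big)^\theta\le\big(B^4\rho\,t/t'\big)^\theta .
\]
Thus $\ln\rho\le2\theta(1+4\log_2B)\ln(t/t')$, which is \eqref{eq:slope} with $\epsilon\le C_B\alpha$.

Finally, at $w=w_+(\eta)$ we have $\sum_k\ell_k\le w_+\int\gamma\,\dd\mu\le B^4\eta$. So $w_+$ is bounded uniformly in $\sigma$, and $\gamma\ge\eta/w_+$ stays bounded below.

\section{\label{app:integrals}The loop integrals}

Let $h_0(u)=(1+|u|)^{-1}$. Differentiating in $\alpha$ gives $|h-h_0|\le C\alpha\ln(2+|u|)/(1+|u|)$. Young's inequality in $L^{3/2}$ and $L^{4/3}$ then allows us to replace $h$ by $h_0$ in the threefold and fourfold convolutions, at a cost $O(\alpha)$.

For $u=e^t-1>0$, direct integration gives
\[
(h_0*h_0)(u)=\frac{2\ln(1+u)}{u}+\frac{2\ln(1+u)}{2+u}=\frac{2t}{\sinh t}.
\]
We use $\int_0^\infty t\,\dd t/\sinh t=\pi^2/4$ and $\int_0^\infty t^2\dd t/\sinh t=\frac72\zeta(3)$. Then
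\[
h_0^{*3}(0)=4\int_0^\infty\frac{t\,\dd t}{\sinh t}=\pi^2,\qquad
h_0^{*4}(0)=8\int_0^\infty\frac{t^2e^t\,\dd t}{\sinh^2t}=4\pi^2+28\zeta(3),
\]
where the last step uses $e^t=\cosh t+\sinh t$ and one integration by parts.

Replacing $h_0$ by $(c+|u|)^{-1}$ multiplies both values by $1/c$. Differentiating at $c=1$ gives
\[
3\,(h_0^2*h_0^{*2})(0)=\pi^2,\qquad(h_0^2*h_0^{*3})(0)=\pi^2+7\zeta(3).
\]

\begin{thebibliography}{99}
\bibitem{Kaplan} J. Kaplan et al., ``Scaling laws for neural language models,'' arXiv:2001.08361.
\bibitem{Bahri} Y. Bahri, E. Dyer, J. Kaplan, J. Lee and U. Sharma, ``Explaining neural scaling laws,'' arXiv:2102.06701.
\bibitem{Lee} J. Lee et al., ``Deep neural networks as Gaussian processes,'' arXiv:1711.00165.
\bibitem{Jacot} A. Jacot, F. Gabriel and C. Hongler, ``Neural tangent kernel: convergence and generalization in neural networks,'' arXiv:1806.07572.
\bibitem{Sollich} P. Sollich and A. Halees, ``Learning curves for Gaussian process regression: approximations and bounds,'' arXiv:cond-mat/0105015.
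\bibitem{Canatar} A. Canatar, B. Bordelon and C. Pehlevan, ``Spectral bias and task-model alignment explain generalization in kernel regression and infinitely wide neural networks,'' Nat. Commun. \textbf{12}, 2914 (2021).
\bibitem{WF} K. G. Wilson and M. E. Fisher, ``Critical exponents in 3.99 dimensions,'' Phys. Rev. Lett. \textbf{28}, 240 (1972).
\bibitem{HJMR} J. N. Howard, R. Jefferson, A. Maiti and Z. Ringel, ``Wilsonian renormalization of neural network Gaussian processes,'' arXiv:2405.06008.
\bibitem{MO} D. Malzahn and M. Opper, ``A variational approach to learning curves,'' NIPS 14 (2001); ``Statistical mechanics of learning: a variational approach for real data,'' Phys. Rev. Lett. \textbf{89}, 108302 (2002).
\bibitem{Cohen} O. Cohen, O. Malka and Z. Ringel, ``Learning curves for overparametrized deep neural networks: a field theory perspective,'' Phys. Rev. Research \textbf{3}, 023034 (2021).
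\bibitem{Coppola} G. Peraza Coppola, M. Helias and Z. Ringel, ``Renormalization group for deep neural networks: universality of learning and scaling laws,'' arXiv:2510.25553.
\bibitem{CM} C. Cheng and A. Montanari, ``Dimension free ridge regression,'' arXiv:2210.08571.
\bibitem{MS} T. Misiakiewicz and B. Saeed, ``A non-asymptotic theory of kernel ridge regression: deterministic equivalents, test error, and GCV estimator,'' arXiv:2403.08938.
\bibitem{Cheng26} C. Cheng, ``Dimension-free spectral laws and the risk of spectral filters,'' arXiv:2611.21254.
\bibitem{BS} D. Barzilai and O. Shamir, ``Generalization in kernel regression under realistic assumptions,'' arXiv:2312.15995.
\bibitem{Cheng24} T. S. Cheng, A. Lucchi, A. Kratsios and D. Belius, ``A comprehensive analysis on the learning curve in kernel ridge regression,'' arXiv:2410.17796.
\bibitem{Long} J. Long, X. Peng and L. Wu, ``Optimal rates and saturation for noiseless kernel ridge regression,'' arXiv:2402.15718.
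\bibitem{Tomasini} U. M. Tomasini, A. Sclocchi and M. Wyart, ``Failure and success of the spectral bias prediction for kernel ridge regression: the case of low-dimensional data,'' arXiv:2202.03348.
\bibitem{Mookerjee} A. Mookerjee, ``A new formalism for the study of configuration-averaged properties of disordered systems,'' J. Phys. C \textbf{6}, L205 (1973).
\bibitem{LP} G. Last and M. Penrose, \emph{Lectures on the Poisson Process} (Cambridge University Press, 2017), chapters 4 and 18.
\bibitem{SS} L. Schwartz and E. Siggia, ``Pair effects in substitutional alloys. I. Systematic analysis of the coherent-potential approximation,'' Phys. Rev. B \textbf{5}, 383 (1972).
\bibitem{SVY} S. Sethuraman, S. R. S. Varadhan and H.-T. Yau, ``Diffusive limit of a tagged particle in asymmetric simple exclusion processes,'' Comm. Pure Appl. Math. \textbf{53}, 972 (2000).
\end{thebibliography}

\end{document}
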